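\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf One Price, Both Regimes: A Short Proof of the Optimal Batch Size Schedule under Functional Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How a fixed amount of data should be spread over a training run is the basic question of batch size scheduling (BSS). \citet{wang2026fast} answered it for the {\bf functional scaling law (FSL)}: on easy tasks the best batch size grows from the start, and on hard tasks it waits at the hardware minimum before growing. We give a short, self-contained proof of their theorem. We put a price on data and minimize over the schedule and the training horizon together. A change of variables reveals a {\bf single-crossing property}, and with it one chain of inequalities proves global optimality for every task and every budget. A two-sided bound on the data consumed then gives both existence and the scaling exponents. The argument also proves uniqueness and identifies exactly how large the minimum batch size has to be.
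\end{abstract}

\section{Introduction}

Under a fixed data budget, a larger batch gives less noisy gradients but fewer updates. The functional scaling law (FSL) of \citet{li2025fsl} expresses this trade-off as an explicit functional of the batch size schedule. The main theorem of \citet[Section~3.1]{wang2026fast} describes the minimizer of this functional when the batch size has a lower bound. It gives the shape of the schedule and the orders of the horizon, the peak batch size, the length of the growth phase and the final loss.

The difficulty lies in the free horizon. At a fixed horizon the problem is convex, but moving the horizon also moves the budget multiplier and the time at which the lower bound stops binding. The original proof \citep[Appendix~A.3]{wang2026fast} therefore has four parts. It solves the problem without the lower bound by Cauchy--Schwarz. It derives two candidate families for the constrained problem from the Karush--Kuhn--Tucker (KKT) conditions. It differentiates the loss along one family and balances the dominant terms. Finally, it rules out the other family by a separate estimate.

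We fix the multiplier first and let the horizon vary freely. Our contributions are the following.
\begin{itemize}[leftmargin=2em,topsep=5pt,itemsep=3pt]
\item {\bf One optimality argument for all tasks.} We compare a single explicit candidate directly with every feasible schedule of every length. This needs no relaxed problem, no KKT theory, no expansion of a derivative and no comparison between families. Easy and hard tasks are distinguished only at the end, by which term of a maximum is the larger.
\item {\bf The full statement under a sharp hypothesis.} We recover every conclusion of the original theorem, together with existence and uniqueness (Theorem~\ref{thm:main}). The assumption of a sufficiently large minimum batch size is needed only on the boundary between the regimes, where we determine its exact form (Corollary~\ref{cor:critical}).
\end{itemize}
The complete proof is in Appendix~\ref{app:main}. It uses only elementary calculus and relies on none of the works cited.

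\subsection{Related Work}

\paragraph{Optimal schedules under scaling laws.}
The schedule and all the exponents in Theorem~\ref{thm:main} are due to \citet{wang2026fast}. For learning rates, \citet{li2026optimal} find the same two regimes and note that the boundary case depends on constants, while \citet{bordelon2026theory} derive the regimes by optimal control in a random feature model. The closest later work is \citet{zhu2026quality}, who add data quality as a second control and obtain asymptotically optimal schedules with leading constants. They find the batch profile by minimizing a Lagrangian pointwise, as we do, and then give a separate proof for each regime. Clipped square-root profiles also appear in the joint schedules of \citet{wang2026spectra}.

\paragraph{Resource allocation and free terminal time.}
Square-root allocation is classical in stratified sampling \citep{neyman1934}, including its version with bounds \citep{wesolowski2023}. The principle that a global minimizer of a Lagrangian is optimal for the budget it consumes, with no convexity assumption, is that of \citet{everett1963}. Our equation for the horizon is the usual transversality condition of optimal control, and certifying a free terminal time by a change of sign is also a known device \citep{seierstad1988}. What we add is the observation that this sign change holds for all parameters of the BSS problem, and an explicit parametrization by the horizon from which the rates can be read off.

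\section{Preliminaries}

{\bf Notation.} The parameters $s>0$, $\beta>1$ and $B_{\min}>0$ are fixed. We write $f\eqsim g$ when $f/g$ lies between two positive constants for all large $D$. These constants may depend on $s$, $\beta$ and $B_{\min}$. Schedules are measurable functions, identified when they agree almost everywhere.

\paragraph{Functional scaling laws.}
Consider one-pass SGD for linear regression with capacity exponent $\beta$ and source exponent $s$, run with a constant learning rate. With constant factors normalized to one, the FSL models the excess risk at time $T$ under a batch size schedule $b$ by
\begin{equation}\label{eq:fsl}
\cE[T,b]:=\underbrace{T^{-s}}_{\text{signal}}+\underbrace{\int_0^T\frac{\cK(T-t)}{b(t)}\dd t}_{\text{noise}},
\qquad \cK(u):=(1+u)^{-(2-1/\beta)}.
\end{equation}
Like the original theorem, ours concerns the functional~\eqref{eq:fsl} itself. Its derivation from SGD plays no part in the statement or the proof.

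\section{Theoretical Analysis via a Price on Data}

The problem of \citet{wang2026fast} can be put as follows.
\begin{tcolorbox}[colback=blue!5,colframe=blue!10,arc=0mm,boxrule=0pt,top=.3em,bottom=.3em]
\centering\itshape Among runs of any length that use $D$ samples and never go below batch size $B_{\min}$, which one ends with the smallest loss?
\end{tcolorbox}

\subsection{The Optimal Schedule}

Formally, we solve
\begin{equation}\label{eq:problem}
\min_{T>0,\;b}\ \cE[T,b]
\qquad\text{subject to}\qquad
\int_0^T b(t)\dd t=D,\qquad b\ge B_{\min}\ \text{ on }[0,T].
\end{equation}

\begin{theorem}[Optimal batch size schedule]\label{thm:main}
For every $D>0$, problem~\eqref{eq:problem} has a unique minimizer $(T^\star,b^\star)$. Let $\cE_D^\star$ be its loss. For all sufficiently large $D$, the following hold.
\begin{itemize}[leftmargin=2em,topsep=2pt,itemsep=2pt]
\item {\bf Easy-task regime ($s>1-1/\beta$).} On all of $[0,T^\star]$ we have
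\[
b^\star(t)=B_{\max}(T^\star-t+1)^{\frac1{2\beta}-1},
\]
where
\[
T^\star\eqsim D^{\frac{\beta}{1+s\beta}},\qquad
B_{\max}\eqsim D^{\frac{1/2+s\beta}{1+s\beta}},\qquad
\cE_D^\star\eqsim D^{-\frac{s\beta}{1+s\beta}}.
\]
\item {\bf Hard-task regime ($s\le1-1/\beta$).} If $s=1-1/\beta$, assume also that $B_{\min}\ge2/s$. There is a time $T_1^\star\in(0,T^\star)$ such that
\[
b^\star(t)=
\begin{cases}
B_{\min}, & 0\le t<T_1^\star,\\[2pt]
B_{\max}(T^\star-t+1)^{\frac1{2\beta}-1}, & T_1^\star\le t\le T^\star,
\end{cases}
\]
where
\[
T^\star\eqsim D,\qquad
\frac{T^\star-T_1^\star}{T^\star}\eqsim D^{-\frac{1-1/\beta-s}{2-1/\beta}},\qquad
B_{\max}\eqsim D^{\frac{s+1}{2}},\qquad
\cE_D^\star\eqsim D^{-s}.
\]
\end{itemize}
\end{theorem}

This contains the theorem of \citet{wang2026fast}, which assumes in both regimes that $B_{\min}$ is sufficiently large. The minimizer turns out to be continuous, so the result is the same if only continuous schedules are allowed.

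\paragraph{The initial batch size decides the regime.}
For every $D$ and $B_{\min}$, the proof gives
\begin{equation}\label{eq:summary}
b^\star(0)=\max\Bigl\{B_{\min},\ \tfrac2s\,(T^\star)^{s+1}\cK(T^\star)\Bigr\},
\qquad
b^\star(0)\,T^\star\le D\le2\beta\,b^\star(0)\,T^\star.
\end{equation}
The second entry of the maximum has order $(T^\star)^{s-(1-1/\beta)}$, which explains the transition at $s=1-1/\beta$. The inequalities say that the average batch size is within a factor $2\beta$ of the initial one, however high the final peak may be.

\subsection{The Boundary Between the Regimes}

The one remaining condition on $B_{\min}$ cannot be weakened.

\begin{corollary}[Critical tasks]\label{cor:critical}
Let $s=1-1/\beta$. If $B_{\min}<2/s$, then $b^\star>B_{\min}$ on $[0,T^\star]$ for all large $D$, so there is no stable phase. If $B_{\min}\ge2/s$, then
\[
\lim_{D\to\infty}\frac{T^\star-T_1^\star}{T^\star}=(sB_{\min}-1)^{-\frac1{s+1}}.
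\]
\end{corollary}

\section{Single Crossing: Why One Price Is Enough}

This section explains the idea behind the proof. Charge a price $\lambda$ per sample, and measure time backward from the end of training. The least possible cost, in noise plus data, of training at lag $u$ is
\[
h(u)=\min_{x\ge B_{\min}}\Bigl\{\frac{\cK(u)}{x}+\lambda x\Bigr\}.
\]
This cost does not depend on the horizon. Lengthening a run of length $u$ simply adds training at its beginning, at marginal cost $h(u)$ and with marginal gain $su^{-s-1}$ in the signal term.

\paragraph{Cost and gain cross only once.}
Both quantities decrease with $u$, so at first sight they could meet several times. The substitution $y=ux$ rules this out:
\[
u\,h(u)=\min_{y\ge B_{\min}u}\Bigl\{\frac{u^2\cK(u)}{y}+\lambda y\Bigr\}.
\]
As $u$ grows, the expression being minimized increases and the range of $y$ shrinks. The cost therefore decays no faster than $1/u$, while the gain decays strictly faster. A horizon at which the two agree is thus globally optimal. This reasoning never asks whether the lower bound is active, so it covers both regimes at once.

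\paragraph{The horizon is the convenient parameter.}
Finding $T$ and $\lambda$ from $D$ means solving two coupled nonlinear equations. In the other direction, the crossing condition gives $\lambda$ from $T$ in closed form. It then remains to estimate the data consumed, which is the second part of~\eqref{eq:summary}.

\section{Conclusion}

The optimal batch size schedule under the FSL follows from a scalar minimization, the monotonicity of $u\,h(u)$, and a comparison of the average batch size with the initial one. The optimality argument uses only that $\cK$ is positive and continuous with $u^2\cK(u)$ nondecreasing. It therefore also applies to other forgetting kernels with these properties. Stage-wise schedules, which \citet{wang2026fast} treat in a separate theorem, lie outside the scope of this paper.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Optimal BSS)}\label{app:main}

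Write $B=B_{\min}$ and $p=2-1/\beta\in(1,2)$, so that a task is easy exactly when $s+1>p$. The kernel $\cK$ is strictly decreasing, while $u^p\cK(u)=(u/(1+u))^p$ increases strictly to $1$. In particular, $u^2\cK(u)$ is increasing.

Given $\lambda>0$, define for $u\ge0$
\[
c(u):=\max\Bigl\{B,\sqrt{\cK(u)/\lambda}\Bigr\},
\qquad
h(u):=\min_{x\ge B}\Bigl\{\frac{\cK(u)}x+\lambda x\Bigr\}.
\]
The function being minimized decreases strictly up to $x=\sqrt{\cK(u)/\lambda}$ and increases strictly afterward. Hence the minimum is attained exactly at $x=c(u)$, and $h$ is continuous.

\begin{lemma}[Single crossing]\label{lem:crossing}
Suppose $T,\lambda>0$ satisfy $h(T)=sT^{-s-1}$ and $\int_0^Tc(u)\dd u=D$. Then $T^\star=T$ and $b^\star(t)=c(T-t)$ form the unique minimizer of~\eqref{eq:problem}.
\end{lemma}

\begin{proof}
For $u>0$, substituting $y=ux$ gives $u\,h(u)=\min_{y\ge Bu}\{u^2\cK(u)/y+\lambda y\}$. This is nondecreasing in $u$, because $u^2\cK(u)$ increases and the range of $y$ shrinks. Put $F(S):=S^{-s}+\int_0^Sh(u)\dd u$. Then $SF'(S)=S\,h(S)-sS^{-s}$ is strictly increasing and vanishes at $S=T$. So $T$ is the unique minimizer of $F$ on $(0,\infty)$.

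The pair $(T,b^\star)$ is feasible, and every feasible pair $(S,b)$ satisfies
\[
\cE[S,b]+\lambda D
=S^{-s}+\int_0^S\Bigl(\frac{\cK(u)}{b(S-u)}+\lambda\,b(S-u)\Bigr)\dd u
\ \ge\ F(S)\ \ge\ F(T)=\cE[T,b^\star]+\lambda D.
\]
Equality throughout forces $S=T$ and $b(T-u)=c(u)$ for almost every $u\in[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Step 1: the minimizer.} For $T>0$, define $m$ and then $\lambda$ by
\begin{equation}\label{eq:def}
m:=\max\Bigl\{B,\ \tfrac2s\,T^{s+1}\cK(T)\Bigr\},
\qquad
\frac{\cK(T)}m+\lambda m=sT^{-s-1}.
\end{equation}
By the choice of $m$, the term $\cK(T)/m$ is at most half of $sT^{-s-1}$, and exactly half if $m>B$. Thus
\begin{equation}\label{eq:price}
\frac{\cK(T)}m\ \le\ \frac s2\,T^{-s-1}\ \le\ \lambda m\ \le\ sT^{-s-1},
\end{equation}
and the first two inequalities are equalities if $m>B$. So $\lambda>0$ and $\sqrt{\cK(T)/\lambda}\le m$, with equality if $m>B$. This means that $c(T)=m$, and~\eqref{eq:def} becomes $h(T)=sT^{-s-1}$.

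It remains to meet the budget. For $0<u\le T$ we have $1\le\cK(u)/\cK(T)\le(T/u)^p$, and therefore $m\le c(u)\le m\,(T/u)^{p/2}$. Since $1-p/2=1/(2\beta)$, integration gives
\begin{equation}\label{eq:budget}
mT\ \le\ \int_0^Tc(u)\dd u\ \le\ 2\beta\,mT.
\end{equation}
The integral is continuous in $T$, because $\lambda$ is positive and continuous in $T$. Also $mT=\max\{BT,\frac2sT^{s+2}\cK(T)\}$ increases from $0$ to $\infty$. By the intermediate value theorem, the integral equals $D$ for some $T$, which we now fix. By Lemma~\ref{lem:crossing}, the unique minimizer is
\begin{equation}\label{eq:shape}
T^\star=T,\qquad
b^\star(t)=\max\Bigl\{B,\ B_{\max}(T-t+1)^{\frac1{2\beta}-1}\Bigr\},
\qquad B_{\max}:=\lambda^{-1/2}.
\end{equation}

{\bf Step 2: its scale.} By~\eqref{eq:budget}, $D\eqsim mT$, so $T\to\infty$ as $D\to\infty$. By~\eqref{eq:price}, $\lambda D\eqsim\lambda mT\eqsim T^{-s}$. The definition of $c$ gives $\cK/c\le\lambda c$, so the noise term is at most $\lambda D$. Hence, for every task,
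\begin{equation}\label{eq:scale}
D\eqsim mT,\qquad B_{\max}^2\eqsim D\,T^s,\qquad \cE_D^\star\eqsim T^{-s}.
\end{equation}

{\bf Step 3: the two regimes.} Let $D$ be large.

\emph{Easy tasks.} Here $T^{s+1}\cK(T)\eqsim T^{s+1-p}\to\infty$, so $m>B$. As $b^\star\ge m$, the maximum in~\eqref{eq:shape} always equals its second entry. Moreover, $D\eqsim mT\eqsim T^{s+1/\beta}$, that is, $T\eqsim D^{\beta/(1+s\beta)}$. Then~\eqref{eq:scale} gives $B_{\max}^2\eqsim D^{(1+2s\beta)/(1+s\beta)}$ and $\cE_D^\star\eqsim D^{-s\beta/(1+s\beta)}$.

\emph{Hard tasks.} Here $\frac2sT^{s+1}\cK(T)<B$: the left side tends to $0$ if $s+1<p$, and is less than $2/s\le B$ if $s+1=p$. So $m=B$, and~\eqref{eq:scale} gives $T\eqsim D$, $B_{\max}^2\eqsim D^{s+1}$ and $\cE_D^\star\eqsim D^{-s}$. The first inequality in~\eqref{eq:price} is now strict, and $\lambda\eqsim D^{-s-1}\to0$, so
\[
\cK(T)<\lambda B^2<1=\cK(0).
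\]
Hence $\cK(L)=\lambda B^2$ for exactly one $L\in(0,T)$. The maximum in~\eqref{eq:shape} passes from its first entry to its second at $T_1^\star:=T-L$. Finally, $(1+L)^{-p}\eqsim D^{-s-1}$ gives $L\eqsim D^{(s+1)/p}$, so that
\[
\frac{T^\star-T_1^\star}{T^\star}=\frac LT\eqsim D^{\frac{s+1}p-1}=D^{-\frac{1-1/\beta-s}{2-1/\beta}}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:critical} (Critical Tasks)}

\begin{proof}
Keep the notation above. Steps 1 and 2 hold for every $B>0$. Since $s+1=p$, we have $T^{s+1}\cK(T)\to1$. If $B<2/s$, then~\eqref{eq:def} gives $b^\star\ge m>B$ for large $D$. If $B\ge2/s$, then $m=B$, and~\eqref{eq:def} gives $\cK(L)=\lambda B^2=sBT^{-p}-\cK(T)$. Multiplying by $T^p$ yields $(T/(1+L))^p\to sB-1$, and so $L/T\to(sB-1)^{-1/(s+1)}$.
\end{proof}

\end{document}
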